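# Exact Tracking and Convergence Rates for Learning Control with Fractional Barrier Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barrier Lyapunov functions with fully-saturated learning keep the error of a repeated task in a prescribed region. Sun's design gives zero limiting error with a discontinuous action, a residual bound with a continuous one, and no rate. We first remove the residual by a continuous action, without any Lipschitz condition. We then find how fast Sun's own schemes learn, assuming a locally Lipschitz plant, a full-rank input matrix, a smooth nondegenerate Lyapunov function, and an unknown signal strictly inside the saturation limits. The error of iteration $k$ is $O(k^{-1/2})$ in $L_2$ and $O(k^{-1/3})$ uniformly, and the estimate converges in $L_2$. If the unknown signal and its initial estimate are also Lipschitz in time, the orders become $k^{-3/4}$ and $k^{-1/2}$. Both $L_2$ orders are sharp. In the latter setting, a vanishing forgetting factor with continuous action yields the sharp uniform bound $O(1/k)$. The modified law also has explicit rates when the uncertainty bound is only of Hölder type.

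**Index Terms**—Barrier Lyapunov functions, convergence rate, forgetting factor, iterative learning control, saturation.

## I. Introduction

Iterative learning control (ILC) uses earlier executions of a task to improve the next one. In the desired compensation approach [2], the uncertainty along the reference is learnt as a function of time, and full saturation [3] keeps its estimate bounded. Composite energy functions prove asymptotic tracking for Lipschitz and locally Lipschitz plants [4], [5]. Barrier Lyapunov functions (BLFs) [6], [7] add error constraints.

Sun [1] combined these tools with fractional BLFs, allowing non-Lipschitz uncertainties. Theorem 1 of [1] gives uniform convergence with a discontinuous action. Theorem 2 of [1] smooths that action by a layer of width $\epsilon$ and asserts $\limsup_k V_k\le\epsilon T$. A summable sequence of widths is a known remedy for such residuals (see, e.g., [8]), but the feedback then tends to a discontinuous one.

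Energy arguments show that the errors are summable in a suitable sense. They give no decay rate for the error of a specified iteration. The tracking guarantees of recent adaptive designs such as [9] are also asymptotic. The exponential results of [10] require direct feedthrough, which here would mean differentiating the error. We know of no earlier rate valid at every iteration for saturated, barrier-based learning.

The contributions of this paper are:

i) exact constrained tracking with an iteration-independent continuous action, under the hypotheses of [1] (Theorem 1);

ii) rates for the error and the estimate in both unmodified schemes of [1], for regular plants (Assumption 2) with a saturation margin, and matching $L_2$ lower bounds for linear error models and single-input plants (Theorems 2 and 3); and

iii) a modified learning law which, for a full-rank input matrix and data Lipschitz in time, has explicit rates under Hölder-type bounds and the sharp uniform rate $1/k$ for regular plants with continuous action (Theorems 4 and 5).

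Several ideas are borrowed. Deriving a rate from monotone increments comes from the proximal point method [11]. The linear prototype of the order $k^{-1/2}$ is a Volterra-operator estimate [12], and Laguerre polynomials appear in that setting in [13]. Our increments are not known to be monotone, and we compensate with a solution-dependent weight similar to Alinhac's ghost weight [14]. Forgetting factors in ILC appear in [15]. A vanishing one is Halpern's anchoring [16], whose $O(1/k)$ Hilbert-norm residual bound for nonexpansive maps is known [17]. State-dependent smoothing is familiar from robust stabilization (cf. [18]).

## II. Barrier Lyapunov Functions Revisited

**Definition 1.** A function $F\in C^3[0,b_V)$ is an *admissible barrier* if $F(0)=0$, $F'>0$, and $F(v)\to\infty$ as $v\to b_V$.

All logarithmic and fractional BLFs of [1] qualify. They include the two used in its theorems,
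$$F(v)=\frac{b_Vv}{b_V-v},\qquad F(v)=\frac{(b_V+1)v}{b_V-v}.$$
We fix an admissible $F$ and put $W=F(V)$, where $V$ is the nominal Lyapunov function.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2[0,T]$ norm, and $\|\cdot\|_\infty$ for the uniform norm. Positive constants $C,c$ may change from line to line and never depend on the iteration or on time. Differential relations hold almost everywhere.

## III. Constraint Iterative Learning Control

### A. Control objective

*Error model I* of [1] is
$$\dot e_k=f(e_k,t)+g(e_k,t)\big(u_k+\delta w(e_k,t)+\theta(t)\big),\qquad e_k(0)=0,\tag{1}$$
with $t\in[0,T]$, $k\ge1$, $e_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Both $\theta$ and $\delta w$ are unknown. *Error model II* is the case $f=Ae$, $g=b$, $V=e^TPe$, with $P>0$ and $A^TP+PA<0$.

Let sat be the Euclidean projection onto a compact convex set $\Theta$ of diameter $d_\Theta$. For a box this is componentwise saturation. The following is the setting of [1], with its continuity and range requirements made explicit.

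**Assumption 1.** The functions $f,g,\delta w,\theta$ and a known bound $\rho(e,t)\ge|\delta w(e,t)|$ are continuous, with $f(0,t)=0$, $\rho(0,t)=0$ and $\theta(t)\in\Theta$. The $C^1$ function $V$ satisfies
$$\alpha_1(|e|)\le V(e,t)\le\alpha_2(|e|),\qquad \partial_tV+L_fV\le0,$$
with $\alpha_1,\alpha_2$ of class $K_\infty$.

The aim is to keep $V_k=V(e_k,t)$ below $b_V$, to drive $e_k$ to zero, and to bound the error of each iteration. The learning gain and the barrier stay fixed.

### B. Robust ILC with continuous action

With $z=g^T\nabla W$, apply
$$u_k=-\theta_k-\varsigma_k,\qquad \varsigma=\frac{\rho^2z}{\rho|z|+\sigma}.\tag{2}$$
For any $\epsilon>0$ we consider three actions.

- **(a)** $\sigma=0$, that is, $\varsigma=\rho z/|z|$. This is the action of [1, Theorem 1]. At $z=0$ any value with $|\varsigma|\le\rho$ is allowed, so Filippov solutions are included.
- **(b)** $\sigma=\epsilon$. This is the action of [1, Theorem 2].
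- **(c)** $\sigma=\epsilon V$, with $\varsigma=0$ at $e=0$.

In all cases $|\varsigma|\le\rho$. Action (c) is continuous, because its denominator is positive for $e\ne0$ and $\rho(0,t)=0$.

Given $\gamma>0$, $\beta_k\in[0,1]$ and a continuous $\theta_0:[0,T]\to\Theta$, the learning law is
$$\theta_k=\operatorname{sat}(\theta_k^-+\gamma z_k),\qquad\theta_k^-=(1-\beta_k)\theta_{k-1}+\beta_k\theta_0.\tag{3}$$
The law of [1] is the case $\beta_k=0$. Put
$$\tilde\theta_k=\theta-\theta_k,\qquad p_k=\theta_k-\theta_k^-,\qquad \nu_k=\gamma z_k-p_k,$$
and define the saturation margin $\kappa=\min_t\operatorname{dist}(\theta(t),\partial\Theta)\ge0$. The projection is nonexpansive, and $\nu_k$ lies in the normal cone of $\Theta$ at $\theta_k$. Hence
$$|p_k|\le\gamma|z_k|,\qquad\nu_k^T\tilde\theta_k\le-\kappa|\nu_k|.\tag{4}$$
Normal cones are monotone: $(\nu-\nu')^T(x-x')\ge0$ whenever $\nu,\nu'$ are normal at $x,x'$.

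Solutions need not be unique. All statements apply to every sequence of solutions.

**Theorem 1.** *Let Assumption 1 hold.*

*i) For each action and any $\beta_k\in[0,1]$, solutions exist and extend to $[0,T]$. There is $b'<b_V$ with $V_k\le b'$ for all $k$, and $u_k,\dot e_k$ are uniformly bounded.*

*ii) For $\beta_k=0$ and action (a) or (c),*
$$\sum_{k\ge1}\|e_k\|_\infty\,\alpha_1\big(\|e_k\|_\infty/2\big)\le C.$$
*In particular, $e_k\to0$ uniformly under the continuous action (c), for every $\epsilon>0$.*

*Proof.* Suppose $\theta_{k-1}$ is continuous. On $\{V<b_V\}$ the closed-loop field is continuous, or, for (a), upper semicontinuous with compact convex values. Local solutions therefore exist [19]. Along them,
$$\dot W_k\le z_k^T\tilde\theta_k+\rho_k|z_k|-z_k^T\varsigma_k\le z_k^T\tilde\theta_k+\min\{\sigma_k,\rho_k|z_k|\}.\tag{5}$$
By (4), $\gamma z_k^T\tilde\theta_k\le p_k^T\tilde\theta_k\le d_\Theta^2$. Thus
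$$W_k\le T\big(d_\Theta^2/\gamma+\epsilon\max\{1,b_V\}\big).$$
Every solution stays in a fixed compact set $K=\{(e,t):V\le b'\}$ with $b'<b_V$, and so extends to $[0,T]$. Then $\theta_k$ is continuous, and i) follows by induction.

On $K$ we have $V\le CW$. For (a) and (c), inequality (5) gives a constant $\lambda_0>0$ with
$$\dot W_k\le\lambda_0W_k+z_k^T\tilde\theta_k.\tag{6}$$
If $\beta_k=0$, then $\tilde\theta_{k-1}=\tilde\theta_k+p_k$. From (4) and (6),
$$2\gamma(\dot W_k-\lambda_0W_k)+|p_k|^2+2\kappa|\nu_k|\le|\tilde\theta_{k-1}|^2-|\tilde\theta_k|^2.\tag{7}$$
Multiply by $\mathrm e^{-\lambda_0t}$, integrate and sum. For $k\ge0$ this yields
$$\sum_{j>k}\Big[W_j(t)+\int_0^t\big(|p_j|^2+\kappa|\nu_j|\big)\Big]\le C\int_0^t|\tilde\theta_k|^2.\tag{8}$$
Since $e_k(0)=0$ and $\dot e_k$ is bounded, $|e_k|\ge\|e_k\|_\infty/2$ on an interval of length $c\|e_k\|_\infty$. Integrating (8) in $t$ proves ii). ∎

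*Remark 1.* We do not use [1, Lemma 2], whose first assertion fails as stated. The alternating sequences $r_k=\frac32,1,\dots$ and $s_k=\frac12,\frac32,\dots$ satisfy $r_k=r_{k-1}-s_k+1$, although $\limsup s_k>1$.

## IV. Convergence Rates of Fully-Saturated Learning

### A. Upper bounds

**Assumption 2.** The functions $f,\delta w,\rho$ are locally Lipschitz in $e$, uniformly in $t$. The function $g$ is locally Lipschitz in $(e,t)$, and $g_0(t)=g(0,t)$ has full column rank. The function $V$ is $C^3$, with $\nabla^2V(0,t)>0$.

For model II this asks only for $b$ of full column rank and locally Lipschitz $\delta w,\rho$.

Put $M=\nabla^2W(0,t)$ and $G=g_0^TMg_0$. Both are positive definite and Lipschitz in $t$. Since $\nabla W(0,t)=0$, on $K$ we have $c|e|^2\le W\le C|e|^2$ and $|z|+\rho\le C|e|$. Moreover,
$$z_k=g_0^TMe_k+O(|e_k|^2),\qquad\dot e_k=g_0\tilde\theta_k+O(|e_k|).\tag{9}$$
The derivative of $g(e_k(t),t)$ is bounded, and $\frac d{dt}\nabla W(e_k,t)=M\dot e_k+O(|e_k|)$. Therefore
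$$\dot z_k=G\tilde\theta_k+d_k,\qquad|d_k|\le C|e_k|.\tag{10}$$
Also $\rho|z|\le CW$. So (6) now holds for action (b) too, as do (7) and (8) when $\beta_k=0$.

Three lemmas prepare the analysis. We write $\Delta x_k=x_{k+1}-x_k$ and $\bar e_k=|e_k|+|e_{k+1}|$.

**Lemma 1.** *If nonnegative sequences satisfy $s_k+x_k^2\le(x_{k-1}+a_k)^2+r_k$ for $k\ge1$, then*
$$x_k^2+\sum_{j=1}^ks_j\le\Big[\Big(x_0^2+\sum_{j=1}^kr_j\Big)^{1/2}+\sum_{j=1}^ka_j\Big]^2.$$

*Proof.* Denote the left side by $Z_k^2$. Then $Z_k^2\le(Z_{k-1}+a_k)^2+r_k$, and induction applies. ∎

**Lemma 2.** *Under Assumptions 1 and 2, for each action, $S_k=\gamma\Delta e_k^TM\Delta e_k$ satisfies*
$$\dot S_k\le CS_k-2\Delta p_k^T\Delta\theta_k+C(\bar e_k^4+\beta_{k+1}^4).\tag{11}$$

*Proof.* Subtracting consecutive iterations gives
$$\Delta\dot e_k=-g(e_{k+1},t)(\Delta\theta_k+\Delta\varsigma_k)+O(|\Delta e_k|).\tag{12}$$
We have $\Delta(\nabla W)_k=M\Delta e_k+O(\bar e_k|\Delta e_k|)$. This follows from Taylor's formula for small $\bar e_k$, and from Lipschitz continuity on $K$ otherwise. Hence
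$$g(e_{k+1},t)^TM\Delta e_k=\Delta z_k+O(\bar e_k|\Delta e_k|).$$
Since $|\Delta\theta_k|+|\Delta\varsigma_k|\le C(\bar e_k+\beta_{k+1})$,
$$\dot S_k\le CS_k-2\gamma\Delta z_k^T(\Delta\theta_k+\Delta\varsigma_k)+C|\Delta e_k|\,\bar e_k(\bar e_k+\beta_{k+1}).$$
Monotonicity of the normal cone gives $\gamma\Delta z_k^T\Delta\theta_k\ge\Delta p_k^T\Delta\theta_k$. By Young's inequality it remains to show $-\Delta z_k^T\Delta\varsigma_k\le C|\Delta e_k|^2$.

Actions (b) and (c) are Lipschitz in $e$ on $K$, which suffices. For (c) near the origin, the numerator is $O(|e|^3)$ with gradient $O(|e|^2)$, while the denominator is at least $c|e|^2$ with gradient $O(|e|)$.

For (a), write $\varsigma_k=\rho_ks_k$, where $s_k$ is a subgradient of $|\cdot|$ at $z_k$. Then $\Delta\varsigma_k=\rho_{k+1}\Delta s_k+s_k\Delta\rho_k$, with $\Delta z_k^T\Delta s_k\ge0$ and $|\Delta\rho_k|\le C|\Delta e_k|$. ∎

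The next lemma bounds the error by the update, even when the update is clipped.

**Lemma 3.** *Let Assumptions 1 and 2 hold, $\kappa>0$, and $r\in\{2,4\}$. There are absolutely continuous functions $U_k\ge c|e_k|^{r+1}$ with $U_k(0)=0$ and*
$$\dot U_k+|e_k|^r\le C(U_k+|p_k|^r).$$

*Proof.* Drop the index, and set $y=G^{-1/2}g_0^TMe$ and $\eta=e-g_0G^{-1/2}y$. Then $|e|$ is comparable to $|y|+|\eta|$. By (9),
$$\dot y=G^{1/2}\tilde\theta+O(|e|),\qquad\dot\eta=O(|e|),\qquad z=G^{1/2}y+O(|e|^2).$$
By (4),
$$\gamma z^T\tilde\theta\le d_\Theta|p|-\kappa|\nu|\le(d_\Theta+\kappa)|p|-\kappa\gamma|z|.$$
Thus $y^T\dot y\le C|p|-c|y|+C|e|^2$. Young's inequality gives, for some $c_1>0$,
$$\tfrac d{dt}|y|^{r+1}\le C|p|^r-2c_1|y|^r+C|e|^{r+1},\qquad\tfrac d{dt}|\eta|^r\le c_1|y|^r+C|\eta|^r.$$
As $\eta$ is bounded, $|e|^{r+1}\le C(|y|^{r+1}+|\eta|^r)$. A large multiple of $|y|^{r+1}+|\eta|^r$ therefore serves as $U$. ∎

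The time regularity of the data is measured by
$$\omega(h)=h+\max_{|t-s|\le h}\big(|\theta(t)-\theta(s)|+|\theta_0(t)-\theta_0(s)|\big).$$
This function is increasing, subadditive, at most $h+2d_\Theta$, and tends to zero with $h$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, $\kappa>0$ and $\beta_k=0$. For each of the three actions and all $k\ge j\ge1$,*
$$\|e_k\|^2+\|e_k\|_\infty^3\le\frac{C\,\omega(T/\sqrt k)}k,\qquad\|e_k\|\le C\|e_j\|,$$
$$\|\tilde\theta_k\|^2+\|u_k+\theta\|^2\le C\,\omega(T/\sqrt k).$$
*The constant depends on $\theta,\theta_0$ only through a lower bound for $\kappa$. In particular:*

| $\theta,\theta_0$ | $\Vert e_k\Vert$ | $\Vert e_k\Vert_\infty$ | $\Vert\tilde\theta_k\Vert$ |
|---|---|---|---|
| continuous | $O(k^{-1/2})$ | $O(k^{-1/3})$ | $o(1)$ |
| Lipschitz | $O(k^{-3/4})$ | $O(k^{-1/2})$ | $O(k^{-1/4})$ |

*Proof. Step 1: the updates decrease up to a constant factor.* Here $\Delta\theta_k=p_{k+1}$, so
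$$-2\Delta p_k^T\Delta\theta_k\le|p_k|^2-|p_{k+1}|^2.$$
Nonexpansiveness of sat gives $|p_{k+1}|\le|p_k|+\gamma|\Delta z_k|$. With $|p_k|^2\le CW_k$, this implies
$$|p_k|^4+|p_{k+1}|^4\le C(W_k|p_k|^2+S_k).$$
Take $r=4$ in Lemma 3 and let $H_k=S_k+C'(U_k+U_{k+1})$. For large $C'$, the term $\bar e_k^4$ in (11) is absorbed. So, for some constant $\Lambda$,
$$\dot H_k\le\Lambda H_k+(1+\Lambda W_k)|p_k|^2-|p_{k+1}|^2.\tag{13}$$

Fix $N$. By (7) and (8), the sums $B_k=\sum_{i=k+1}^NW_i$ satisfy $0\le B_k\le C_1$ and $\dot B_k\le C_1$, with $C_1$ independent of $k$ and $N$. Define
$$\pi_k(t)=\exp\big(\Lambda B_k(t)-\Lambda(1+C_1)t\big).$$
These weights lie between two positive constants. They satisfy
$$\dot\pi_k\le-\Lambda\pi_k,\qquad(1+\Lambda W_k)\pi_k\le\pi_{k-1}.$$
For $1\le k<N$, inequality (13) becomes
$$\tfrac d{dt}(\pi_kH_k)\le\pi_{k-1}|p_k|^2-\pi_k|p_{k+1}|^2.$$
Since $H_k(0)=0\le H_k(T)$, the numbers $\int_0^T\pi_{k-1}|p_k|^2$ are nonincreasing for $k\le N$. Hence $\|p_N\|\le C\|p_j\|$ for $1\le j\le N$.

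Lemma 3 with $r=2$ and Gronwall's inequality give $\|e_k\|^2+\|e_k\|_\infty^3\le C\|p_k\|^2$. Since $|p_j|\le C|e_j|$, we get $\|e_k\|\le C\|e_j\|$. Averaging over $\lfloor k/2\rfloor<j\le k$ and using (8), we also get
$$\|e_k\|^2+\|e_k\|_\infty^3\le\frac Ck\|\tilde\theta_{\lfloor k/2\rfloor}\|^2.\tag{14}$$

*Step 2: time regularity of the estimates.* Let $\|x\|_\lambda^2=\int_0^T\mathrm e^{-\lambda t}|x|^2$, where $\lambda\ge2\lambda_0$ and $\lambda G\ge\dot G$. Until $\lambda$ is fixed in Step 3, the constants do not depend on it.

For $t<0$ set $e_k=z_k=\nu_k=0$, $\theta=\theta_k=\theta_0(0)$ and $G=G(0)$. For $0<h\le T$ write $D_hx(t)=x(t)-x(t-h)$, and define
$$\xi_k(t)=\int_{t-h}^t\tilde\theta_k,\qquad\psi_k=\dot\xi_k=D_h\tilde\theta_k.$$
By (10), $\frac d{dt}(G^{-1}z_k)=\tilde\theta_k+O(|e_k|)$. Integration gives $D_hz_k=G\xi_k+R_k$, with
$$|R_k(t)|\le Ch|e_k(t-h)|+C\int_{t-h}^t|e_k|.$$
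Delays do not increase $\|\cdot\|_\lambda$ on functions vanishing for $t<0$. Therefore $\|R_k\|_\lambda\le Ch\|e_k\|_\lambda$ and $\|\xi_k\|_\lambda\le C\|e_k\|_\lambda$.

The learning law gives
$$\psi_k=\psi_{k-1}-\gamma G\xi_k-\gamma R_k+D_h\nu_k.$$
Take the weighted inner product with $\psi_k$. Integration by parts and $\xi_k(0)=0$ show that $\langle G\xi_k,\psi_k\rangle_\lambda\ge0$. Monotonicity shows that $(D_h\nu_k)^TD_h\theta_k\ge0$. Thus
$$\|\psi_k\|_\lambda^2\le\big(\|\psi_{k-1}\|_\lambda+Ch\|e_k\|_\lambda\big)^2+2\int_0^T|D_h\nu_k|\,|D_h\theta|.$$
By (8), the last integrals sum over $k$ to at most $Ch$ on $[0,h]$ and $C\omega(h)$ on $[h,T]$. Also $\|\psi_0\|_\lambda^2\le C\omega(h)$. Lemma 1 gives
$$\|D_h\tilde\theta_k\|_\lambda\le C\Big[\omega(h)^{1/2}+h\sum_{j\le k}\|e_j\|_\lambda\Big].$$
Since $\tilde\theta_k=\xi_k/h+h^{-1}\int_0^hD_s\tilde\theta_k\,ds$, we conclude that
$$\|\tilde\theta_k\|_\lambda\le C\Big[\omega(h)^{1/2}+h\sum_{j\le k}\|e_j\|_\lambda+\frac{\|e_k\|_\lambda}h\Big].\tag{15}$$

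*Step 3: dyadic induction.* Put $X_i=\|\tilde\theta_{2^i}\|_\lambda$. By (7), $\|\tilde\theta_k\|_\lambda$ is nonincreasing and
$$\sum_{j>2^i}\|e_j\|_\lambda^2\le CX_i^2/\lambda.$$
Choose $k\in(2^i,2^{i+1}]$ with $\|e_k\|_\lambda\le C\lambda^{-1/2}2^{-i/2}X_i$. Apply (15) with $h=T2^{-i/2}$, using the Cauchy–Schwarz inequality on each dyadic block. With $a_i=\omega(T2^{-i/2})^{1/2}$, this gives
$$X_{i+1}\le Ca_i+C\lambda^{-1/2}\sum_{l=0}^i2^{-(i-l)/2}X_l.$$
Subadditivity gives $a_l\le\sqrt2\,2^{(i-l)/4}a_i$ for $l\le i$. So if $X_l\le Ba_l$ for all $l\le i$, then
$$X_{i+1}\le C_2(1+\lambda^{-1/2}B)\,a_{i+1}.$$
Fix $\lambda\ge4C_2^2$, and take $B\ge2C_2$ with $X_0\le Ba_0$. Induction gives $X_i\le Ba_i$ for all $i$. Hence $\|\tilde\theta_k\|^2\le C\omega(T/\sqrt k)$.

The remaining bounds follow from (14) and $u_k+\theta=\tilde\theta_k-\varsigma_k$. ∎

*Remark 2.* Under these hypotheses the continuous scheme of [1] has no residual, whatever the value of $\epsilon$. If $\theta+\delta w\in\Theta$ on $\{V<b_V\}$, Theorem 2 also holds with $\varsigma=0$, so $\rho$ need not be known. Indeed, $\dot W_k\le z_k^T(\theta+\delta w-\theta_k)\le d_\Theta^2/\gamma$ preserves the constraint, (6) follows from $\rho|z|\le CW$, and the rest is unchanged.

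### B. Lower bounds

We use two facts about the Laguerre polynomials [20, (7.21.3) and Theorem 8.22.1]. First, $|L_i(x)|\le\mathrm e^{x/2}$ for $x\ge0$. Second, uniformly on compact subsets of $(0,\infty)$,
$$L_i(x)=\pi^{-1/2}\mathrm e^{x/2}(ix)^{-1/4}\cos\big(2\sqrt{ix}-\pi/4\big)+O(i^{-3/4}).$$

**Lemma 4.** *Fix $a>0$ and let $\ell_k(t)=\mathrm e^{-at}L_{k-1}(at)$. For $0<\tau\le1$, denote the $L_2[0,\tau]$ norm by $\|\cdot\|_{[\tau]}$. Then, with constants independent of $\tau$,*
$$|\ell_k|\le1,\qquad\|\ell_k\|_{[\tau]}\le C(\tau/k)^{1/4},\qquad\|\ell_k*x\|_{[\tau]}\le C(\tau/k)^{1/2}\|x\|_{[\tau]}.$$
*Moreover, $\|\ell_k\|_{[\tau]}\ge c(\tau/k)^{1/4}$ for $k\ge k_0(\tau)$.*

*Proof.* The first and last bounds follow from the quoted facts, the second fact being applied for $t\in[\tau/2,\tau]$.

The Laplace transform of $\ell_k$ is $s^{k-1}/(s+a)^k$. On the line $s=1/\tau+\mathrm i\Omega$, its squared modulus is $x(1-\mu x)^{k-1}$, where $x=|s+a|^{-2}$ and $\mu=2a/\tau+a^2$. This is at most $\min\{\tau/(2ak),\Omega^{-2}\}$. Plancherel's theorem gives the other two bounds. ∎

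**Theorem 3.** *In the setting of Theorem 2, suppose $G(t)$ is a scalar multiple of $G(0)$ for each $t$. This holds for model II and for every single-input plant.*

*i) Fix $\theta_0$ with values in the interior of $\Theta$. There is $c>0$ such that, for each large $k$, some continuous $\theta$ with $\kappa\ge c$ gives $\|e_k\|\ge ck^{-1/2}$.*

*ii) Let $\theta,\theta_0$ be any Lipschitz functions with $0<|\tilde\theta_0(0)|<\kappa$. Then, for all large $k$,*
$$ck^{-3/4}\le\|e_k\|\le Ck^{-3/4},\qquad ck^{-1/4}\le\|\tilde\theta_k\|\le Ck^{-1/4}.$$

*Proof.* A bi-Lipschitz change of time makes $G$ constant in (10) and changes all norms by bounded factors. We therefore take $G$ constant.

i) Let $v$ be a unit eigenvector of $\gamma G$, with eigenvalue $a$. Choose
$$\theta=\theta_0+\alpha v\sin\Omega t,\qquad\Omega=J\sqrt k,\qquad J\ge a.$$
For small $\alpha$, the margin $\kappa$ is bounded below independently of $\alpha,J,k$. Write $\hat x=\int_0^Tv^Tx\,\mathrm e^{-\mathrm i\Omega t}dt$, and let $c_j$ be this coefficient for $x=\tilde\theta_j$. Integrating (10) by parts gives
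$$\mathrm i\Omega\gamma\hat z_j=ac_j+O(\varepsilon_j),\qquad\varepsilon_j=|e_j(T)|+\|e_j\|.\tag{16}$$
The learning law then gives
$$\Big(1+\frac a{\mathrm i\Omega}\Big)c_j=c_{j-1}+O\Big(\frac{\varepsilon_j}\Omega+\int_0^T|\nu_j|\Big).$$
By (8), $\sum_j\big(\varepsilon_j^2+\int_0^T|\nu_j|\big)\le C\alpha^2$. Also $1\le|1+a/(\mathrm i\Omega)|^k\le\mathrm e^{1/2}$, and $|c_0|\ge\alpha T/3$ for large $k$. Therefore
$$|c_k|\ge\alpha\big(T/6-C/J-C\alpha\big)\ge\alpha T/12,$$
once $J$ is fixed large and $\alpha$ small. Theorem 2 gives $\varepsilon_k\le Ck^{-1/3}$ uniformly over these $\theta$. Now (16) yields $\Omega\|e_k\|\ge c$.

ii) Diagonalize $\gamma G$, and let $\ell_k$ be the diagonal matrix of the corresponding kernels. Suppose $\nu_1,\dots,\nu_k$ vanish on $[0,t)$. Then $\tilde\theta_j=\tilde\theta_{j-1}-\gamma\int_0^{\cdot}(G\tilde\theta_j+d_j)$ there. Solving by Laplace transforms gives, on $[0,t]$,
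$$\tilde\theta_k=\ell_k\tilde\theta_0(0)+\ell_k*\dot{\tilde\theta}_0-\gamma\sum_{j=1}^k\ell_{k-j+1}*d_j.\tag{17}$$
Theorem 2 gives $\|d_j\|\le Cj^{-3/4}$. For $t\le\tau$, Lemma 4 and the Cauchy–Schwarz inequality imply
$$|\tilde\theta_k(t)|\le|\tilde\theta_0(0)|+C\tau^{1/4}\Big(1+\sum_{j=1}^k(k-j+1)^{-1/4}j^{-3/4}\Big).$$
The sum is bounded in $k$. So the right side is below $\kappa$ for all small $\tau$.

We have $\tilde\theta_k(0)=\tilde\theta_0(0)$, and $\nu_k=0$ wherever $|\tilde\theta_k|<\kappa$. Argue by induction on $k$. A first time in $[0,\tau]$ with $|\tilde\theta_k|=\kappa$ would contradict the last bound. Hence (17) holds on $[0,\tau]$ for every $k$.

Since $\sum_{j\le k}(k-j+1)^{-1/2}j^{-3/4}\le Ck^{-1/4}$, Lemma 4 now gives
$$\|\tilde\theta_k\|_{[\tau]}\ge\big(c\tau^{1/4}|\tilde\theta_0(0)|-C\tau^{1/2}\big)k^{-1/4}$$
for large $k$. Fixing $\tau$ small proves $\|\tilde\theta_k\|\ge ck^{-1/4}$.

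Finally, use (15) with $h=\eta k^{-1/2}$:
$$ck^{-1/4}\le C(\eta^{1/2}+\eta)k^{-1/4}+C\eta^{-1}k^{1/2}\|e_k\|.$$
A small fixed $\eta$ gives $\|e_k\|\ge ck^{-3/4}$. The upper bounds are those of Theorem 2. ∎

## V. Robust ILC with Vanishing Forgetting

In the cases of Theorem 3 ii), the uniform error of the law of [1] cannot decay faster than $k^{-3/4}$, even for constant $\theta$. To pass this limit, take
$$\beta_k=\frac2{k+1}\tag{18}$$
in (3). The weights $A_k=k(k+1)/2$ satisfy $(1-\beta_k)A_k=A_{k-1}$, $\beta_kA_k=k$ and $A_0=0$. The error constraint still holds, by Theorem 1 i).

We begin with non-Lipschitz uncertainties. Neither Assumption 2 nor a saturation margin is needed.

**Theorem 4.** *Let Assumption 1 hold and let $g_0$ have full column rank. Use (18) with action (a) or (c).*

*i) Then $\|e_k\|_\infty\to0$ and $\|\tilde\theta_k\|\to0$.*

*ii) Suppose also that $g_0$ and $\tilde\theta_0$ are Lipschitz in $t$, and that on $K$*
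$$V\ge c|e|^2,\qquad|f|+|g-g_0|+\rho\le C|e|^q,$$
*for some $0<q\le1$. Then*
$$\|e_k\|_\infty^2+\|\tilde\theta_k\|^2\le Ck^{-q/(2-q)}.$$

*Proof.* Now $p_k=(1-\beta_k)\tilde\theta_{k-1}+\beta_k\tilde\theta_0-\tilde\theta_k$. By (4) and (6),
$$2\gamma(\dot W_k-\lambda_0W_k)\le(1-\beta_k)|\tilde\theta_{k-1}|^2-|\tilde\theta_k|^2+2\beta_k\tilde\theta_0^T\tilde\theta_k.\tag{19}$$
Take $\lambda=\lambda_0+1$ and $E_k(t)=\int_0^t\mathrm e^{-\lambda s}|\tilde\theta_k|^2ds$. Define
$$\varrho(r)=r+\max_{|e|\le r,\ t\in[0,T]}\big(|f|+|g-g_0|+\rho\big).$$
Then $\varrho(r)\to0$ as $r\to0$, and $|\dot e_k-g_0\tilde\theta_k|\le C\varrho(|e_k|)$.

The continuous function
$$\chi_*=\mathrm e^{-\lambda t}g_0(g_0^Tg_0)^{-1}\tilde\theta_0$$
satisfies $g_0^T\chi_*=\mathrm e^{-\lambda t}\tilde\theta_0$. Given $\eta>0$, choose a Lipschitz $\chi$ with $\|\chi-\chi_*\|_\infty\le\eta$. Integrating $\chi^T\dot e_k$ by parts gives
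$$\Big|\int_0^t\mathrm e^{-\lambda s}\tilde\theta_0^T\tilde\theta_k\Big|\le C\eta+C_\chi\Big[\varrho(|e_k(t)|)+\int_0^t\varrho(|e_k|)\Big],$$
where only $C_\chi$ depends on $\chi$. Put
$$\varepsilon_k=\max_{(e,t)\in K}\Big[2C_\chi\varrho(|e|)-\frac{\gamma}{\beta_k}\mathrm e^{-\lambda t}W(e,t)\Big]\ge0.$$
Since $W\ge c\alpha_1(|e|)$ on $K$, we have $\varepsilon_k\to0$.

Integrate (19) against $\mathrm e^{-\lambda s}$ and use the last two displays. This yields
$$\gamma\mathrm e^{-\lambda t}W_k(t)+E_k(t)\le(1-\beta_k)E_{k-1}(t)+C\beta_k(\eta+\varepsilon_k).$$
Multiplying by $A_k$ and summing, we obtain
$$\sum_{j\le k}j^2W_j(t)+k^2E_k(t)\le C\sum_{j\le k}j(\eta+\varepsilon_j).\tag{20}$$
For i), divide by $k^2$, let $k\to\infty$, and then let $\eta\to0$.

For ii), take $\chi=\chi_*$ and $\eta=0$. Then
$$\varepsilon_j\le\max_{r\ge0}(Cr^q-cjr^2)\le Cj^{-q/(2-q)},$$
and (20) gives the rate. ∎

For regular plants, comparing consecutive iterations sharpens this bound.

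**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\tilde\theta_0$ be Lipschitz. Use (18) with either continuous action, (b) or (c). Then*
$$\|e_k\|_\infty\le C/k\qquad(k\ge1).$$
*Moreover, $\limsup_kk\|e_k\|_\infty>0$ unless $\theta_0=\theta$.*

*Proof.* Inequality (6) holds for both actions. So (20) applies with $q=1$ and $\eta=0$, giving
$$\sum_{j\le k}j^2|e_j(t)|^2\le Ck,\qquad\|\tilde\theta_k\|\le Ck^{-1/2}.\tag{21}$$
Let $b_k=\beta_k-\beta_{k+1}$, so that $A_kb_k\le1$. From (3),
$$\Delta p_k=\Delta\theta_k-(1-\beta_k)\Delta\theta_{k-1}-b_k(\tilde\theta_0-\tilde\theta_k).$$
It follows that
$$-2\Delta p_k^T\Delta\theta_k\le|(1-\beta_k)\Delta\theta_{k-1}-b_k\tilde\theta_k|^2-|\Delta\theta_k|^2+2b_k\tilde\theta_0^T\Delta\theta_k.\tag{22}$$

Let $\lambda$ exceed the coefficient of $S_k$ in (11) by one. The action is Lipschitz, so (12) gives
$$\Delta\dot e_k=-g_0\Delta\theta_k+O(|\Delta e_k|+\bar e_k^2+k^{-2}).$$
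Integrate by parts against the Lipschitz function $\chi_*$, formed with this $\lambda$. Using $b_k\le Ck^{-2}$ and Young's inequality, we get
$$2b_k\Big|\int_0^t\mathrm e^{-\lambda s}\tilde\theta_0^T\Delta\theta_k\Big|\le\tfrac12\mathrm e^{-\lambda t}S_k(t)+\int_0^t\mathrm e^{-\lambda s}S_k+C\Big(k^{-4}+\int_0^t\bar e_k^4\Big).$$

Fix $t$ and put $x_k^2=A_k^2\int_0^t\mathrm e^{-\lambda s}|\Delta\theta_k|^2$, so that $x_0=0$. Integrate (11) against $A_k^2\mathrm e^{-\lambda s}$, and use (22) and the last display:
$$ck^4|\Delta e_k(t)|^2+x_k^2\le\big(x_{k-1}+\|\tilde\theta_k\|\big)^2+C\Big(1+k^4\int_0^t\bar e_k^4\Big).$$

Fix $N$ and let $Y(t)=\max_{k\le N}k^2|e_k(t)|^2$. By (21), for $k\le N$,
$$\sum_{j<k}j^4\bar e_j^4\le CkY,\qquad\sum_{j<k}\|\tilde\theta_j\|\le C\sqrt k.$$
Lemma 1 therefore gives
$$\sum_{j<k}j^4|\Delta e_j(t)|^2\le Ck\Big(1+\int_0^tY\Big).\tag{23}$$
Summation by parts gives
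$$k^3|e_k|^2\le3\sum_{j\le k}j^2|e_j|^2+\sum_{j<k}j^3\bar e_j|\Delta e_j|\le C\sum_{j\le k}j^2|e_j|^2+\sum_{j<k}j^4|\Delta e_j|^2.$$
With (21) and (23), this shows $Y(t)\le C\big(1+\int_0^tY\big)$, where $C$ is independent of $N$. Gronwall's inequality proves the upper bound.

For the last assertion, (3) implies
$$A_k(\theta_k-\theta_0)=\sum_{j\le k}A_jp_j,\qquad|p_j|\le C|e_j|.$$
If $\|e_j\|_\infty=o(1/j)$, then $\theta_k\to\theta_0$ uniformly. By (21), $\theta_k\to\theta$ in $L_2$, so $\theta_0=\theta$. ∎

*Remark 3.* For a regular plant in the setting of Theorem 3 ii), the law of [1] needs at least a constant times $\eta^{-4/3}$ iterations to keep the uniform error below a small $\eta$. With (18) and a continuous action, $O(\eta^{-1})$ iterations suffice, at the same gain and with the same barrier.

## VI. Conclusion

Under the hypotheses of [1], a state-dependent boundary layer gives exact constrained tracking with continuous control. For regular plants with a saturation margin, both schemes of [1] learn the unknown signal, and their $L_2$ error orders are sharp: $k^{-1/2}$ in the worst case and $k^{-3/4}$ for data Lipschitz in time. Vanishing forgetting gives rates for non-Lipschitz uncertainties under the conditions of Theorem 4, and the sharp uniform rate $1/k$ under those of Theorem 5.

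We have not determined the best uniform exponents of the unmodified law. Theorems 2 and 3 place them in $[1/3,1/2]$ for continuous data and in $[1/2,3/4]$ for Lipschitz data. Nor do we claim that the exponent in Theorem 4 is optimal.
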